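# FILLING IN THE SADDLES: A SHORT PROOF OF TWO-POLE CLUSTERING FOR ATTENTION RESIDUALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the continuous-depth model of Attention Residuals introduced in *Depth with Memory* (Anonymous, 2026), almost every initial configuration sends each token direction to one of the two leading unit eigenvectors of the value matrix, and each radius to an explicit limit. We give a short, self-contained proof of this theorem. The main difficulty is to exclude spheres of saddles under a forcing that decays at no prescribed rate. We subtract the Lagrange multiplier of such a sphere and extend the resulting equations to the ball it bounds. On this convex set the Jacobian is diagonal apart from one column, so a single linear differential inequality shows that the basin is null. This replaces the tubular coordinates, radial decoupling and cone-invariance argument of the original proof. We also show that the limiting potential is convex, which makes one of the original hypotheses unnecessary.

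## 1 INTRODUCTION

A Transformer with Attention Residuals feeds each layer a weighted average of the embedding and all earlier layer outputs (Kimi Team, 2026). Anonymous (2026), cited below as DM, models this mechanism by a Volterra equation. The main result of that paper, Theorem 5.1, states that under a block condition on the query–key matrix the token directions converge to two antipodal poles for almost every initial configuration. It also identifies the limiting radii.

Causal attention can be studied one token at a time. Karagodin et al. (2024) used this fact to prove consensus for the identity value matrix, and named manifolds of critical points as the obstacle for other value matrices. DM overcomes this obstacle in its model. It builds coordinates around each sphere of saddles, decouples the radius, estimates remainders along spherical arcs, and applies a cone lemma. To our knowledge, this is the only earlier proof of the theorem.

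Much of that work is needed because a sphere is not convex. Two trajectories near it can be far apart, and the Jacobian near the sphere does not control the field along the segment between them. We avoid the problem by filling in the sphere. Our contributions are the following.

- **A convex potential (Section 4, equation (9)).** The pull of the converged predecessors, divided by the self-attention weight, is monotone in the leading coordinate. This locates the saddles and shows that they are unstable.
- **One inequality on a convex set (Section 4, Lemma 4.3).** A suitable extension of the equations has a triangular Jacobian on the whole convex hull of a sphere of saddles. The mean value theorem then compares any two trapped trajectories directly.
- **The full theorem (Section 4, Theorem 4.1).** We obtain every conclusion of DM's theorem, including repeated lower eigenvalues and token-dependent history rates. We do not need its hypothesis $m_1<m_0+\sqrt d/2$.

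We keep DM's outline: radial bounds, a potential for the limiting field, and a token-by-token comparison of pairs of solutions. Every step is proved here, using only calculus and the textbook facts in Appendix A.

## 2 BACKGROUND

**Causal attention.** There are $N$ tokens $z_i\in\mathbb R^d\setminus\{0\}$, where $d\ge2$. Their radii are $r_i=\|z_i\|$ and their directions are $x_i=z_i/r_i$. For a query–key product $W=Q^\top K$, a value matrix $V$ and $X=(x_1,\dots,x_N)$, put

$$p_{ij}(X)=\frac{\exp(x_i^\top Wx_j/\sqrt d)}{\sum_{\ell\le i}\exp(x_i^\top Wx_\ell/\sqrt d)},\qquad F_i(X)=\sum_{j\le i}p_{ij}(X)Vx_j. \tag{1}$$

This formula defines $F_i$ as a smooth function of arbitrary vectors $x_1,\dots,x_i\in\mathbb R^d$. We write $P_x=I-xx^\top$.

**Attention over depth.** Given embeddings $u_i\ne0$ and prescribed history weights $a_i,K_i$, DM's model is

$$z_i(t)=a_i(t)u_i+\int_0^tK_i(t,s)F_i(X(s))\,ds. \tag{2}$$

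A solution is a continuous path satisfying (2) along which no token vanishes. Appendix B discusses earlier work.

## 3 CONTINUOUS-TIME ODE AND RADIAL BOUNDS

The following assumptions are in force throughout. Both are implied by the hypotheses of DM's Theorem 5.1.

**Assumption 1 (Matrices).** *In an orthonormal basis with first vector $e$, we have $V=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where $\lambda:=\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and $\lambda>0$. In the same basis,*

$$W=\begin{pmatrix}m_0&0\\0&m_1I_{d-1}+B\end{pmatrix},\qquad B^\top=-B,\qquad m_0>0.$$

*With $\rho=\sqrt{(m_1-m_0)^2+\|B\|_{\rm op}^2}$, we require*

$$\eta:=\lambda_d-\lambda\sqrt{\frac{2\sqrt d\log N+4\rho}{m_0}}>0. \tag{3}$$

The square root in (3) is less than $\lambda_d/\lambda<1$. Therefore

$$\lambda_d>0,\qquad \|V\|_{\rm op}=\lambda,\qquad |m_1-m_0|\le\rho<m_0/4. \tag{4}$$

**Assumption 2 (History weights).** *The functions $a_i(t)$ and $K_i(t,s)$ are continuous for $0\le s\le t$. There are continuous rates $\gamma_i>0$ such that*

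$$\dot a_i=-\gamma_ia_i,\qquad \partial_tK_i(t,s)=-\gamma_i(t)K_i(t,s)\quad(s<t),\qquad a_i(t)+\int_0^tK_i(t,s)\,ds=1,$$

*and $\Gamma_i(t):=\int_0^t\gamma_i(s)\,ds\to\infty$.*

Two preliminary lemmas keep the tokens away from the origin. They are due to DM, and we reprove them in Appendices C.1 and C.2.

**Lemma 3.1.** *For all unit vectors $x_1,\dots,x_N$, we have $\eta\le\langle x_i,F_i(X)\rangle\le\|F_i(X)\|\le\lambda$.*

**Lemma 3.2.** *Equation (2) is equivalent to*

$$\dot z_i=\gamma_i(t)\,\big(F_i(X)-z_i\big),\qquad z_i(0)=u_i, \tag{5}$$

*and has a unique global solution. Each $r_i$ stays between $\min\{\|u_i\|,\eta\}$ and $\max\{\|u_i\|,\lambda\}$. With $f_i=\langle x_i,F_i(X)\rangle$, as $t\to\infty$,*

$$\eta\le\liminf f_i\le\liminf r_i\le\limsup r_i\le\limsup f_i\le\lambda. \tag{6}$$

## 4 TWO-POLE CLUSTERING OF THE TOKEN SYSTEM

**Theorem 4.1 (Two-pole clustering).** *Fix matrices and history weights satisfying Assumptions 1 and 2. There is a Borel set $\mathcal E$ of zero $Nd$-dimensional Lebesgue measure with the following property. For every $(u_1,\dots,u_N)\in(\mathbb R^d\setminus\{0\})^N\setminus\mathcal E$ and every $i$, the unique global solution of (2) satisfies $x_i(t)\to s_ie$ for some $s_i\in\{-1,1\}$, and*

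$$r_i(t)\longrightarrow R_i:=\lambda\,\frac{(1+n_{i,s_i})e^{2m_0/\sqrt d}-n_{i,-s_i}}{(1+n_{i,s_i})e^{2m_0/\sqrt d}+n_{i,-s_i}}\ge\eta, \tag{7}$$

*where $n_{i,s}=\#\{j<i:s_j=s\}$.*

Restricting to configurations with all $\langle u_i,e\rangle\ne0$ gives DM's Theorem 5.1. The proof has three steps.

- If its predecessors converge to poles, a token approaches a pole or one of finitely many spheres (Lemma 4.2).
- Each sphere attracts only a null set of embeddings of that token (Lemma 4.3).
- Tonelli's theorem, applied to the first token that fails to converge to a pole, completes the proof (Appendix C.5).

**The limiting field.** Fix $i\ge1$ and embeddings $u_1,\dots,u_{i-1}$ for which $x_j(t)\to s_je$ for all $j<i$. When $i=1$, this condition is vacuous and the sums below are empty. By causality, the predecessor trajectories do not depend on $u=u_i$. Neither does the clock $\tau=\Gamma_i(t)$, which maps $[0,\infty)$ onto itself. We use this clock and drop the index $i$ from $z_i,x_i,r_i$.

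For $x\in\mathbb R^d$, set

$$E(\tau,x)=F_i\big(x_1(\tau),\dots,x_{i-1}(\tau),x\big)-F_i(s_1e,\dots,s_{i-1}e,x).$$

Both $F_i$ and its derivative are uniformly continuous on compact sets. Hence $E$ and $D_xE$ tend to zero as $\tau\to\infty$, uniformly for bounded $x$.

Write $x=(q,y)\in\mathbb R\times\mathbb R^{d-1}$. For unit $x$, we have $x^\top Wx=m_1+(m_0-m_1)q^2$ and $x^\top We=m_0q$. A predecessor at $s_je$ therefore receives $\exp\phi(s_jq)$ times the self-attention weight, where

$$\phi(q)=\frac{m_0q-m_1-(m_0-m_1)q^2}{\sqrt d}.$$

Define

$$\alpha(q)=\Big(1+\sum_{j<i}\exp\phi(s_jq)\Big)^{-1},\qquad g(q)=\lambda\sum_{j<i}s_j\exp\phi(s_jq),\qquad \Phi(x)=\tfrac12\langle x,Vx\rangle+\int_0^qg(v)\,dv.$$

On the unit sphere, $F_i(s_1e,\dots,s_{i-1}e,x)=\alpha(q)\big(Vx+g(q)e\big)=\alpha(q)\nabla\Phi(x)$. Splitting (5) into tangential and radial parts gives

$$\frac{dx}{d\tau}=\frac1rP_x\big(\alpha\nabla\Phi+E\big),\qquad \frac{dr}{d\tau}=\langle x,\alpha\nabla\Phi+E\rangle-r. \tag{8}$$

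By (4), $\sqrt d\,\phi'(q)=m_0-2(m_0-m_1)q$ is positive on $[-1,1]$. Consequently

$$g'(q)=\lambda\sum_{j<i}\phi'(s_jq)\exp\phi(s_jq)\ge0\qquad(|q|\le1). \tag{9}$$

In particular, $\Phi$ is convex on the unit ball.

**Critical points of the potential.** A unit vector $x$ is *critical* if $P_x\nabla\Phi(x)=0$, that is, if $\nabla\Phi(x)=\mu x$ for some multiplier $\mu$. For any $\mu$,

$$\nabla\Phi(x)-\mu x=\big(h(q),My\big),\qquad h(q):=(\lambda-\mu)q+g(q),\qquad M:=\operatorname{diag}(\lambda_k-\mu)_{k=2}^d. \tag{10}$$

At a critical point other than $\pm e$ we have $y\ne0$, so $\mu\in\{\lambda_2,\dots,\lambda_d\}$. For such $\mu$, (9) gives $h'\ge\lambda-\mu>0$ on $[-1,1]$. Thus $h$ has at most one zero $q_\mu\in(-1,1)$. When this zero exists, put

$$\mathcal M_\mu=\{(q_\mu,y):My=0,\ \|y\|^2=1-q_\mu^2\}.$$

The critical set is the disjoint union of $\{e\}$, $\{-e\}$ and the finitely many spheres $\mathcal M_\mu$. The potential is constant on each piece, since $\langle x,Vx\rangle=\mu+(\lambda-\mu)q_\mu^2$ on $\mathcal M_\mu$. This yields the next lemma, proved in Appendix C.3.

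**Lemma 4.2.** *For every $u\ne0$, either $x(\tau)\to e$, or $x(\tau)\to-e$, or $\operatorname{dist}(x(\tau),\mathcal M_\mu)\to0$ for some $\mu$.*

**Filling in a critical sphere.** Fix one $\mathcal M_\mu$, and let $c=qh(q)+\langle y,My\rangle$. For unit $x$, (10) gives $\langle x,\nabla\Phi\rangle=\mu+c$. By (8), the vector $\zeta=(q,y,r)$ therefore solves

$$\frac{d\zeta}{d\tau}=H(\tau,\zeta):=\underbrace{\begin{pmatrix}\frac{\alpha(q)}r\,\big(h(q)-cq\big)\\[3pt] \frac{\alpha(q)}r\,(My-cy)\\[3pt] \alpha(q)(\mu+c)-r\end{pmatrix}}_{\overline H(\zeta)}+\begin{pmatrix}r^{-1}P_xE\\[2pt] \langle x,E\rangle\end{pmatrix}. \tag{11}$$

We take (11) as the definition of $H$ on all of $\mathbb R^d\times(0,\infty)$, dropping the constraint $\|x\|=1$. Then $D_\zeta H(\tau,\cdot)\to D\overline H$ uniformly on compact sets. Consider the convex hull of $\mathcal M_\mu\times[\eta,\lambda]$:

$$\mathcal C=\{(q_\mu,y,r):My=0,\ \|y\|^2\le1-q_\mu^2,\ \eta\le r\le\lambda\}.$$

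At every point of $\mathcal C$, the quantities $h$, $My$ and $c$ vanish, and $dc=qh'(q)\,dq$. With $\kappa=\alpha(q_\mu)/r>0$, the Jacobian on $\mathcal C$ is therefore

$$J=D\overline H=\begin{pmatrix}\kappa(1-q^2)h'&0&0\\ -\kappa qh'y&\kappa M&0\\ \mu\alpha'+\alpha qh'&0&-1\end{pmatrix}. \tag{12}$$

This matrix is diagonal apart from its first column. Its first entry is positive, and each diagonal entry has constant sign on $\mathcal C$. Appendix C.4 deduces the following lemma from these three properties.

**Lemma 4.3.** *The set of $u\ne0$ for which $\operatorname{dist}(x(\tau),\mathcal M_\mu)\to0$ is Lebesgue-null in $\mathbb R^d$.*

**Remark 4.4 (Comparison with the original proof).** Lemmas 3.1, 3.2 and 4.2 are condensed forms of arguments in DM. The table lists the parts of DM that are removed or replaced.

| Ingredient in DM | In this proof |
|---|---|
| Trajectory-dependent clocks and an explicit first-token solution (Lemmas 4.2, 4.3) | Not used |
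| Convergence of the radius at a saddle (Lemma 5.3, Step 4) | Not used |
| Tubular coordinates and a substitution decoupling the radius (Lemma 5.5) | The Jacobian (12), in the variables $(x,r)$ |
| Remainder estimates along spherical arcs, with a separate case for simple eigenvalues (Lemma 5.5) | A line segment, for every multiplicity |
| Cone invariance by first contact, with a separate growth estimate (Lemma 5.4) | The linear inequality (15) |
| The hypothesis $m_1<m_0+\sqrt d/2$ | Not used, by (9) |

The omitted hypothesis does not follow from the others. For example, it fails for $d=N=2$, $V=\operatorname{diag}(2,1)$ and $W=\operatorname{diag}(100,102)$, where $\eta\approx0.37$.

## 5 CONCLUSION

The two-pole theorem follows from a radial bound, a potential with finitely many critical values, and one triangular Jacobian. The main simplification is to compute that Jacobian on the convex hull of the saddles, where it controls the difference of any two nearby solutions.

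**Limitation.** The model is DM's, with one head, fixed matrices and prescribed history weights. The proof gives no rate of convergence and does not determine which pole a token selects.

**Future work.** The null set lies in the space of raw embeddings. It would be useful to know whether the conclusion holds for almost all initial directions at every fixed choice of initial radii.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked, and none relies on numerical computation.

## A ADDITIONAL BACKGROUND

### A.1 Solution maps

Let $\Omega\subset\mathbb R^n$ be open, and let $f$ and $D_zf$ be continuous on $[0,\infty)\times\Omega$. Then $\dot z=f(t,z)$ has a unique maximal solution from each initial point. This solution is global if it stays in a compact subset of $\Omega$. If all solutions are global, each map $z(0)\mapsto z(t)$ is a $C^1$ diffeomorphism of $\Omega$ onto an open set (Hartman, 1964, Chapters II and V). In particular, preimages of null sets under this map are null.

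### A.2 Null sets and meridians

By Tonelli's theorem, a measurable subset of a product of two $\sigma$-finite measure spaces is null if all its sections in one factor are null (Folland, 1999, Theorem 2.37).

A *meridian* is a curve $\{r(q,\sqrt{1-q^2}\,w):-1<q<1\}\subset\mathbb R^d$, with $r>0$ and $w\in\mathbb S^{d-2}$ fixed. In these spherical coordinates, Lebesgue measure is $r^{d-1}(1-q^2)^{(d-3)/2}\,dq\,dr\,dw$. Hence a Borel set that meets each meridian at most once is null.

## B RELATED WORK

**Causal attention and clustering.** For additive residual connections on the sphere, Karagodin et al. (2024) conjectured two-pole convergence for arbitrary query–key matrices. Nguyen et al. (2026) study that model with time-dependent parameters, under the block structure and gap condition that also appear in DM. Their Theorem 4.2 gives approach to a pole along a sequence of times.

Yi (2026) disproves the unrestricted conjecture and finds the exact threshold for off-axis attractors of two planar tokens. In our normalization it is $m_1-m_0>(m_0+\sqrt d)/2$. This already shows, in the planar case, that the permissible gap grows with $m_0$, in agreement with (9). None of these models has radii or token-dependent rates.

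**Saddle avoidance.** Comparing two solutions through an indefinite quadratic form is classical (Zgliczyński, 2009), and DM's Lemma 5.4 is an instance. The shifted inequality (15) is of the type used by Smith (1980), and its Jacobian version (14) is the dominance condition of Forni & Sepulchre (2017). Our contribution is the extension (11), which makes this condition hold on a convex set containing a whole sphere of saddles.

Pulling a null set back from countably many times is standard (Lee et al., 2016). Muşat & Boumal (2026) prove a nonautonomous avoidance theorem for iterations converging to a common fixed point. In our setting the saddles are stationary only for the limiting directional field, and a trajectory is only known to approach a set of them.

**Other borrowed arguments.** The entropy estimate behind Lemma 3.1, the clock $\Gamma_i$ and the potential $\Phi$ come from DM. The proof of Lemma 4.2 combines the usual argument for a Lyapunov function with few critical values (see Benaïm, 1999) with the argument of Barbalat's lemma.

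## C PROOFS OF THEOREMS AND LEMMAS

### C.1 Proof of Lemma 3.1

The upper bounds hold because $F_i$ is an average of vectors of norm at most $\lambda$.

Since $B$ is skew-symmetric, $\|(m_1-m_0)y+By\|^2=(m_1-m_0)^2\|y\|^2+\|By\|^2$. Hence $\|W-m_0I\|_{\rm op}\le\rho$. With $D_j=\|x_i-x_j\|\le2$, this gives

$$\sqrt d\,\log\frac{p_{ii}}{p_{ij}}=x_i^\top W(x_i-x_j)\ge\frac{m_0}2D_j^2-2\rho.$$

By Jensen's inequality, $\sum_{j\le i}p_{ij}\log(p_{ii}/p_{ij})\le\log(ip_{ii})\le\log N$. Therefore $\sum_jp_{ij}D_j^2\le(2\sqrt d\log N+4\rho)/m_0$. Finally, $\langle x_i,Vx_j\rangle\ge\lambda_d-\lambda D_j$, so Cauchy–Schwarz yields

$$\langle x_i,F_i\rangle\ge\lambda_d-\lambda\Big(\sum_jp_{ij}D_j^2\Big)^{1/2}\ge\eta.\qquad\square$$

### C.2 Proof of Lemma 3.2

Assumption 2 gives $a_i=e^{-\Gamma_i}$ and $K_i(t,s)=K_i(s,s)e^{\Gamma_i(s)-\Gamma_i(t)}$. The mass identity becomes $1+\int_0^tK_i(s,s)e^{\Gamma_i(s)}ds=e^{\Gamma_i(t)}$, so $K_i(t,t)=\gamma_i(t)$. Thus (2) reads

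$$e^{\Gamma_i(t)}z_i(t)=u_i+\int_0^t\gamma_i(s)e^{\Gamma_i(s)}F_i(X(s))\,ds,$$

which is the integrated form of (5).

By Appendix A.1, (5) has a unique maximal solution in $(\mathbb R^d\setminus\{0\})^N$. Along it $\dot r_i=\gamma_i(f_i-r_i)$, and hence

$$r_i(t)=a_i(t)\|u_i\|+\int_0^tK_i(t,s)f_i(s)\,ds.$$

So $r_i(t)$ is an average of $\|u_i\|$ and of values $f_i(s)\in[\eta,\lambda]$. This proves the radial bounds, and with them global existence. For fixed $T$, the combined weight of $\|u_i\|$ and of the times $s\le T$ is $e^{\Gamma_i(T)-\Gamma_i(t)}$, which tends to zero. This proves (6). $\square$

### C.3 Proof of Lemma 4.2

Put $\omega(\tau)=\|P_x\nabla\Phi(x)\|^2$, evaluated at $x=x(\tau)$. By (8) and the radial bounds,

$$\frac d{d\tau}\Phi(x(\tau))=\frac{\alpha(q)}r\,\omega(\tau)+o(1),\qquad \inf_\tau\frac{\alpha(q)}r>0. \tag{13}$$

Suppose that the bounded function $\Phi(x(\tau))$ does not converge. There are finitely many critical values, so some noncritical value $\ell$ lies strictly between its lower and upper limits. On the compact set $\{\Phi=\ell\}\cap\mathbb S^{d-1}$, the norm $\|P_x\nabla\Phi\|$ has a positive minimum. Hence, at late times, the derivative (13) is positive whenever $\Phi(x(\tau))=\ell$. The level $\ell$ then cannot be crossed downward, a contradiction.

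Thus $\Phi(x(\tau))$ converges, and (13) gives $\int_\tau^{\tau+1}\omega\to0$. The function $\omega$ is nonnegative, and it is Lipschitz because $dx/d\tau$ is bounded. So $\omega\to0$, and by compactness $x(\tau)$ approaches the critical set. The finitely many pieces of that set lie at positive distance from one another, so the continuous path $x(\tau)$ approaches just one of them. $\square$

### C.4 Proof of Lemma 4.3

**Step 1: A quadratic form adapted to (12).** Choose $\sigma>0$ so that every positive diagonal entry of $J$ is at least $2\sigma$ throughout $\mathcal C$. Let $b$ bound the norm of the first column of $J$ on $\mathcal C$. Fix $A$ with $4A\sigma^2>b^2$ and $A(1-q_\mu^2)>1$, and set

$$\Lambda=\operatorname{diag}(A,\epsilon_2,\dots,\epsilon_{d+1}),\qquad \epsilon_k=\begin{cases}+1&\text{if }J_{kk}>0,\\-1&\text{if }J_{kk}\le0.\end{cases}$$

This matrix is constant, and $\epsilon_k(J_{kk}-\sigma)\ge\sigma$ in both cases. For $\delta=(\delta_1,\hat\delta)\in\mathbb R\times\mathbb R^d$, we therefore have, everywhere on $\mathcal C$,

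$$\langle\delta,\Lambda(J-\sigma I)\delta\rangle\ge A\sigma\delta_1^2-b|\delta_1|\,\|\hat\delta\|+\sigma\|\hat\delta\|^2.$$

Since $4A\sigma^2>b^2$, the right side has a positive minimum over unit vectors $\delta$. Positivity therefore survives uniformly small changes in $J$. So there are a time $T$ and a compact convex neighborhood $\mathcal U\subset\mathbb R^d\times(0,\infty)$ of $\mathcal C$ such that

$$\big\langle\delta,\Lambda\big(D_\zeta H(\tau,\zeta)-\sigma I\big)\delta\big\rangle\ge0\qquad(\tau\ge T,\ \zeta\in\mathcal U,\ \delta\in\mathbb R^{d+1}). \tag{14}$$

We take $\mathcal U$ small enough that $A(1-q^2)>1$ on it.

**Step 2: Two trapped solutions.** For an integer $n\ge T$, let $\mathcal T_n$ be the set of $u\ne0$ whose solution has $\zeta(\tau)\in\mathcal U$ for all $\tau\ge n$. Take two such solutions $\zeta,\tilde\zeta$, and put $\delta=\zeta-\tilde\zeta$ and $\Psi=\langle\delta,\Lambda\delta\rangle$. For $\tau\ge n$ the segment between them lies in $\mathcal U$, so (14) gives

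$$\frac{d\Psi}{d\tau}-2\sigma\Psi=2\int_0^1\big\langle\delta,\Lambda\big(D_\zeta H(\tau,\tilde\zeta+\theta\delta)-\sigma I\big)\delta\big\rangle\,d\theta\ge0. \tag{15}$$

Thus $\Psi(n)\le e^{-2\sigma(\tau-n)}\Psi(\tau)$. Since $\Psi$ is bounded, $\Psi(n)\le0$.

**Step 3: The null set.** Suppose that the two tokens occupy distinct points of one meridian at time $n$. Then they share $r$ and $w$, and $\delta_1=q-\tilde q\ne0$. For some $\bar q$ between $q$ and $\tilde q$,

$$\|\hat\delta\|^2=\Big(\sqrt{1-q^2}-\sqrt{1-\tilde q^2}\Big)^2=\frac{\bar q^2}{1-\bar q^2}\,\delta_1^2<A\delta_1^2.$$

This gives $\Psi(n)\ge A\delta_1^2-\|\hat\delta\|^2>0$, contradicting Step 2.

The image of $\mathcal T_n$ under the diffeomorphism $u\mapsto z(n)$ therefore meets each meridian at most once. This image is Borel, because $\mathcal T_n$ is closed in $\mathbb R^d\setminus\{0\}$. By Appendix A, the image is null, and so is $\mathcal T_n$.

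Finally, if $x(\tau)$ approaches $\mathcal M_\mu$, then $\zeta(\tau)$ approaches $\mathcal C$ by (6). Hence $u$ lies in the null set $\bigcup_{n\ge T}\mathcal T_n$. $\square$

### C.5 Proof of Theorem 4.1

Let $\mathcal E_i$ be the set of configurations in which $i$ is the first index whose direction does not converge to a pole. This set is Borel, since directions depend continuously on time and on the embeddings, and convergence can be tested at rational times.

Fix all embeddings except $u_i$. If some predecessor of token $i$ does not converge to a pole, the corresponding section of $\mathcal E_i$ is empty. Otherwise the section is null, by Lemmas 4.2 and 4.3. Tonelli's theorem shows that $\mathcal E=\bigcup_i\mathcal E_i$ is null.

Outside $\mathcal E$, we have $x_j(t)\to s_je$ for every $j$. Passing to the limit in (1) gives

$$f_i(t)\longrightarrow\lambda\,\frac{\sum_{j\le i}s_is_j\exp(s_is_jm_0/\sqrt d)}{\sum_{j\le i}\exp(s_is_jm_0/\sqrt d)}=R_i,$$

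because $s_is_j=1$ for $1+n_{i,s_i}$ indices $j\le i$, and $s_is_j=-1$ for the other $n_{i,-s_i}$. By (6), $r_i(t)\to R_i$ and $R_i\ge\eta$. $\square$
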